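# Memorization Without Mirroring: About $n/d$ Neurons Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A 1-hidden-layer network with a smooth activation can fit arbitrary real labels on $n$ generic points of $\mathbb R^d$ once its width reaches $2n/d$. Counting parameters only forces width $n/(d+1)$. We ask whether the factor of two is needed, either for expressivity or for a benign training problem, and show that it is not. First, for every non-polynomial analytic activation and $d\ge5$, width $m\ge n/(d-2\sqrt d)+4$ suffices. The minimal width is therefore $(1+o(1))\,n/d$ as $d$ and $n/d$ grow, at any relative rate. Second, for odd activations such as tanh, $m\ge n/d$ suffices for all $n$ and $d$. Third, at essentially the same widths there is a label-independent initialization from which gradient descent converges linearly, and around which every KKT point of a constrained training problem has zero loss. We obtain this initialization by a topological argument and do not give an efficient way to compute it.

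## 1 Introduction

How narrow can a network be and still fit every labeling of its training inputs? A 1-hidden-layer network of width $m$ on $\mathbb R^d$ has $m(d+1)$ parameters, so $n$ samples require $m\ge n/(d+1)$. Zhang, Zhang, Hong, Sun and Luo [1] proved that an even width $m\ge 2n/d$ is enough for generic inputs. They also gave a constrained training problem whose KKT points have loss $O(\epsilon^2)$, where $\epsilon$ is the radius of the constraint.

Their construction duplicates each neuron so that the initial output is zero. Later results for smooth activations [2, 3] duplicate neurons too, and lose the same factor of two. This raises two questions.

> **(Q1)** *Can a network of width close to $n/d$ fit all labels?*
>
> **(Q2)** *Does such a network have a region in which local search reaches zero loss?*

Our contributions are the following.

- **The sharp constant for every non-polynomial analytic activation.** Width $n/(d-2\sqrt d)+4$ suffices (Theorem 1). This matches the parameter count to leading order.
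- **Width $\lceil n/d\rceil$ for odd activations.** For tanh, one hidden weight per sample suffices. The sigmoid needs at most one more neuron (Theorem 2).
- **Zero loss at all KKT points.** Around the initializations that we construct, a constrained problem has only zero-loss KKT points, and gradient descent converges linearly without leaving the feasible region (Theorem 3).

This answers (Q1). It answers (Q2) as a question of existence.

## 2 Background and Related Works

**Memorization.** Baum [4] fitted binary labels with about $n/d$ threshold neurons. Bubeck et al. [5] fitted real labels with $4\lceil n/d\rceil$ ReLU neurons. Madden and Thrampoulidis [2] extended the $2n/d$ bound of [1] to activations that are analytic near a single point, and showed that it is optimal up to a factor of about two. Madden [3] treated deep networks by the same doubling step. To our knowledge, $2n/d$ is the best previous bound for smooth activations and real labels.

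| Work | Activation | Labels | Sufficient width |
|---|---|---|---|
| [4] | threshold | binary | about $n/d$ |
| [5] | ReLU | real | $4\lceil n/d\rceil$ |
| [1], [2] | analytic | real | $2\lceil n/d\rceil$ |
| **Theorem 1** | analytic | real | $\lceil n/(d-2\sqrt d)\rceil+4$ |
| **Theorem 2** | odd analytic | real | $\lceil n/d\rceil$ |

**Regular cancellations.** A similar factor of two appears in the bound of Blekherman and Teitler [6] on maximal rank in terms of generic rank. Buczyński and Michałek [7] recently removed it for three-way tensors. They find a decomposition of zero with surjective differential, which they call a *regular cancellation*. The same criterion underlies [1], and we adopt the name. Their construction uses tensor products and does not apply to a generic dataset.

**Topological tools.** Heinosaari, Mazzarella and Wolf [8] and Kech, Vrana and Wolf [9] used non-embedding and non-immersion theorems to bound the number of measurements in quantum tomography. We borrow from them the link between such theorems and low-rank matrices in the kernel of a linear map. The non-immersion method is due to Atiyah and Hirzebruch [10] and Mayer [11], and Walgenbach [12] applied it to flag manifolds, including oriented real ones. We derive the version for products that we need. The dimension count in Appendix C is of the kind used by Sontag [13].

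**Training.** Given a zero output and a full-rank Jacobian, linear convergence at a large output scale follows the analyses of Chizat, Oyallon and Bach [14] and Oymak and Soltanolkotabi [15]. What is new here is the width at which such a starting point exists.

## 3 Challenges Below Width $2n/d$

Consider the network and the loss

$$f(x;w,v)=\sum_{j=1}^m v_j\,\sigma(w_j^Tx),\qquad \ell(w,v)=\frac12\sum_{i=1}^n\big(f(x_i;w,v)-y_i\big)^2 .$$

A Jacobian of rank $n$ at one parameter shows only that the attainable label vectors contain an open cone. If the output at that parameter is also zero, the cone contains a neighborhood of the origin and is all of $\mathbb R^n$. There are three obstacles to having both properties in a narrower network.

First, the cancellation must in general use the inputs. If weights chosen independently of the inputs give zero output almost surely, then the network is the zero function. For tanh with nonzero outer weights, every nonzero $w_j$ must then equal another one up to sign (Lemma A.1). The Jacobian in $w$ then has rank at most $\lceil m/2\rceil d$.

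Second, cancelling on the inputs alone means solving $n$ nonlinear equations over the reals. Having more unknowns than equations does not guarantee a nontrivial real solution.

Third, a solution produced by topology could be a point where the Jacobian loses rank.

## 4 Main Results

### 4.1 Problem Settings and Preliminaries

Write $X=(x_1,\dots,x_n)\in\mathbb R^{nd}$. Let $f(w;v)\in\mathbb R^n$ be the vector of outputs, and let $J(w;v)\in\mathbb R^{n\times md}$ be its Jacobian in $w$. The $(i,j)$ block of $J$ is $v_j\sigma'(w_j^Tx_i)x_i^T$. Put $B_\epsilon(w^0)=\{w:\|w-w^0\|_F\le\epsilon\}$.

**Assumption 1.** The activation $\sigma:\mathbb R\to\mathbb R$ is real analytic and is not a polynomial.

**Assumption 2.** The distribution of $X$ has a density on $\mathbb R^{nd}$.

Assumption 1 covers tanh, sigmoid, softplus, GELU and SiLU. The Lipschitz and zero-set conditions of [1] are not needed. "With probability one" (w.p.1) refers to $X$ only, and the exceptional set never depends on the labels.

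**Definition 1.** The network *memorizes* $X$ if for every $y\in\mathbb R^n$ there is $(w,v)$ with $f(w;v)=y$.

**Definition 2.** A *regular cancellation* is a pair $(w^0,v^0)$ such that $v^0$ has no zero entry, $f(w^0;v^0)=0$, and $J(w^0;v^0)$ has rank $n$.

### 4.2 Expressivity Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $d\ge5$, and let*

$$m\ \ge\ \frac{n}{d-2\sqrt d}+4 .$$

*Then w.p.1 there is a regular cancellation $(w^0,v^0)$. For every sufficiently small $\epsilon>0$ and every $y\in\mathbb R^n$:*

1. *there are $w\in B_\epsilon(w^0)$ and $\alpha>0$ with $f(w;\alpha v^0)=y$;*
2. *every stationary point $(w,v)$ of $\ell$ such that $w\in B_\epsilon(w^0)$ and $v$ has no zero entry has zero loss.*

**Remark 1 (optimality).** If $m(d+1)<n$, the attainable labels form a null set by Sard's theorem, as noted in [2]. So the least width $m^*$ that memorizes almost every $X$ satisfies

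$$\frac n{d+1}\ \le\ m^*\ \le\ \Big\lceil\frac n{d-2\sqrt d}\Big\rceil+4 .$$

Equivalently, the number of generic points that width $m$ can memorize is $(1+o(1))\,md$ as $m,d\to\infty$.

*Proof sketch.* We place the neurons in $L$ tight clusters around $e_1,2e_1,\dots,Le_1$. Let $\xi$ be the first coordinate of $x$. After rescaling, a cluster of $4k+2$ neurons around $te_1$ computes approximately

$$\tfrac12\sigma''(t\xi)\,x^TQ_tx+\sigma'(t\xi)\,u_t^Tx,$$

where $Q_t$ is symmetric of rank at most $4k$. A mirrored pair is the case $k=0$.

This expression is linear in $(Q_t,u_t)$, so we need low-rank matrices, not all zero, in the kernel of a linear map. If there were none, the map would immerse a product of flag manifolds in a Euclidean space whose dimension is too small. A dimension count and Sard's theorem show that the resulting zero is regular for almost every $X$. The implicit function theorem then transfers it to the network. Each cluster accounts for $(4k+1)d-O(k^2+k\log d)$ samples, and we take $k\approx\sqrt d/4$. The full proof is in Appendix B. ∎

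For odd activations a simpler argument removes the lower-order terms.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\sigma$ be odd, and let $d\ge1$.*

1. *If $md\ge n$, then w.p.1 the network memorizes $X$.*
2. *If $md\ge n+1$ and $\sigma'(0)\neq0$, then w.p.1 there is a regular cancellation, and both conclusions of Theorem 1 hold.*

*If only $\sigma-\sigma(0)$ is odd, as for the sigmoid, the same statements hold with one additional neuron.*

*Proof sketch.* With outer weights $v^0_j=2^j$, no $w\ne0$ gives the zero function. For almost every $X$, the odd map $w\mapsto f(w;v^0)$ then has no zero on a fixed $(n-1)$-sphere. By the Borsuk–Ulam theorem it takes a value on every line through the origin. The full proof is in Appendix C. ∎

**Remark 2 (an example).** Take generic inputs of CIFAR-10 size, $n=50000$ and $d=3072$. The results of [1, 2] require 34 neurons, and at least 17 are necessary. Proposition B.1, the precise form of Theorem 1, gives 18 for every activation in Assumption 1. Theorem 2 gives $m^*=17$ for tanh.

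### 4.3 Trainability Analysis

Fix a regular cancellation $(w^0,v^0)$. Let $\mu>0$ and $\Lambda$ be the smallest and largest of the $n$ singular values of $J(w^0;v^0)$. Take $\epsilon>0$ so small that, in operator norm,

$$\|J(w;v^0)-J(w';v^0)\|\le\mu/4\qquad\text{for all }w,w'\in B_\epsilon(w^0).\tag{1}$$

Following [1], we constrain the hidden weights to a ball:

$$\min_{w,\alpha}\ \ell(w,\alpha v^0)\qquad\text{s.t.}\quad w\in B_\epsilon(w^0),\quad\alpha\ge\zeta .\tag{2}$$

Keeping $v$ on a ray corresponds to the choice $\kappa=1$ in [1]. Unlike [1], we take the lower bound $\zeta$ to be large.

**Theorem 3.** *Let $(w^0,v^0)$ be a regular cancellation, for example one given by Theorem 1 or 2. Let (1) hold and let $\zeta>3\|y\|/(\mu\epsilon)$.*

1. *Every KKT point of (2) has zero loss.*
2. *Fix $\alpha\ge\zeta$. Gradient descent on $w$, started at $w^0$ with step size $1/(5\alpha^2\Lambda^2)$, stays in $B_\epsilon(w^0)$, and*

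$$\ell(w^t,\alpha v^0)\le\frac12\Big(1-\frac{\mu^2}{9\Lambda^2}\Big)^t\|y\|^2 .$$

The proof is in Appendix D. The point $w^0$ depends on the inputs, and one choice serves all label vectors. We prove no bound on $\Lambda/\mu$ or on the cost of finding $w^0$, so Theorem 3 is not a polynomial-time guarantee.

### 4.4 Discussion: Extension to Locally Analytic Activations

If biases are allowed, as in [2], Theorem 1 needs $\sigma$ to be analytic and non-polynomial only on some interval $(b-\rho,b+\rho)$. Set every bias to $b$. For inputs of norm less than $R$, replace the centers $te_1$ by $\tau te_1$ with $0<\tau<\rho/(LR)$. Appendix B then evaluates $\sigma$ only inside the interval, and applies unchanged. Letting $R$ run over the integers covers almost every $X$.

Such a network has $m(d+2)$ parameters, so for $C^1$ activations of this kind the capacity is again $(1+o(1))\,md$. Our exceptional set of inputs is null, whereas [2] shows the stronger property that theirs lies in a proper analytic subset.

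## 5 Conclusion

The factor of two in earlier width bounds comes from the duplication of neurons. When neurons are only required to cancel on the training inputs, the sufficient width meets the parameter count to leading order, and the benign local landscape persists.

Three questions remain open. Can a well-conditioned regular cancellation be found efficiently? Can the term $2\sqrt d$, which matters for small $d$, be removed for activations that are not odd? Does the same leading constant hold for ReLU?

## References

[1] J. Zhang, Y. Zhang, M. Hong, R. Sun, Z.-Q. Luo. When expressivity meets trainability: fewer than $n$ neurons can work. NeurIPS 2021; arXiv:2210.12001.

[2] L. Madden, C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. *SIAM J. Math. Data Sci.*, 2024; arXiv:2308.02001.

[3] L. Madden. Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. arXiv:2405.13738.

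[4] E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity* 4, 1988.

[5] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. NeurIPS 2020.

[6] G. Blekherman, Z. Teitler. On maximum, typical and generic ranks. *Math. Ann.* 362, 2015.

[7] J. Buczyński, M. Michałek. The asymptotics of maximal rank of three-way tensors. arXiv:2611.34052.

[8] T. Heinosaari, L. Mazzarella, M. Wolf. Quantum tomography under prior information. *Comm. Math. Phys.* 318, 2013.

[9] M. Kech, P. Vrana, M. Wolf. The role of topology in quantum tomography. arXiv:1503.00506.

[10] M. Atiyah, F. Hirzebruch. Quelques théorèmes de non-plongement pour les variétés différentiables. *Bull. Soc. Math. France* 87, 1959.

[11] K. H. Mayer. Elliptische Differentialoperatoren und Ganzzahligkeitssätze für charakteristische Zahlen. *Topology* 4, 1965.

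[12] M. Walgenbach. *Lower bounds for the immersion dimension of homogeneous spaces.* Doctoral thesis, Dortmund, 1998.

[13] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.

[14] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.

[15] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML 2019.

[16] H. B. Lawson, M.-L. Michelsohn. *Spin Geometry.* Princeton, 1989.

[17] R. Bott. Homogeneous vector bundles. *Ann. of Math.* 66, 1957.

[18] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

---

# Appendix

Appendix A contains two standard lemmas. Appendices B, C and D prove Theorems 1, 2 and 3.

## A Preliminary Lemmas

**Lemma A.1.**

(a) *Let $\psi$ be analytic and not a polynomial. If $|a_1|,\dots,|a_K|$ are distinct and nonzero, then the functions $\xi\mapsto\psi(a_j\xi)$ are linearly independent. If $u_1,\dots,u_K\in\mathbb R^d$ are nonzero and pairwise distinct up to sign, then the functions $x\mapsto\psi(u_j^Tx)$ are linearly independent.*

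(b) *Let $\psi_1,\dots,\psi_K$ be linearly independent analytic functions on $\mathbb R^d$, and let $n\ge K$. For almost every $X$, every $K\times K$ submatrix of $(\psi_j(x_i))_{i,j}$ is invertible.*

*Proof.* (a) A linear relation with coefficients $c_j$ gives $\sum_jc_ja_j^r=0$ for each of the infinitely many $r$ with $\psi^{(r)}(0)\neq0$. If some $c_j\ne0$, the term with the largest $|a_j|$ among these dominates for large $r$, a contradiction. For the second claim, restrict to the line through a point $x$ at which the numbers $|u_j^Tx|$ are distinct and nonzero.

(b) By independence, the vectors $(\psi_j(x))_j$ span $\mathbb R^K$ as $x$ varies. So each minor is a nonzero analytic function of $X$, and its zero set is null. ∎

**Lemma A.2.** *Let $G:\mathbb R^P\times\mathbb R^{nd}\to\mathbb R^n$ be smooth. For almost every $X$ the following holds for all $\theta$: if $G(\theta,X)=0$ and the full derivative $DG(\theta,X)$ is onto, then $D_\theta G(\theta,X)$ is onto.*

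*Proof.* The zeros of $G$ at which $DG$ is onto form a manifold $Z$ with tangent spaces $\ker DG$. By Sard's theorem, almost every $X$ is a regular value of the projection $Z\to\mathbb R^{nd}$. At a point of $Z$ over such an $X$, each $\dot X$ admits a $\dot\theta$ with $D_\theta G\,\dot\theta+D_XG\,\dot X=0$. So the range of $D_\theta G$ contains that of $D_XG$, and hence equals that of $DG$. ∎

## B Proof of Theorem 1

Put $N_0=0$. For $d\ge16$, let $D$ be the even member of $\{d-1,d-2\}$. For integers $1\le k\le\sqrt d/4$, define

$$q_k=D-2k-1,\qquad N_k=4kq_k-2kb_k,$$

where $b_k$ is the number of ones in the binary expansion of $q_k$. Then $N_k$ is positive and even, and $b_k\le\log_2d\le\sqrt d$.

**Proposition B.1.** *Let Assumption 1 hold, and let $k_1,\dots,k_L$ be integers in $[0,\sqrt d/4]$. If*

$$m\ge\sum_{t=1}^L(4k_t+2)\qquad\text{and}\qquad n<\sum_{t=1}^L(N_{k_t}+d),$$

*then a regular cancellation exists for almost every $X$.*

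In Remark 2 we take $L=1$ and $k_1=4$. Then $q_4=3061$, $b_4=9$ and $N_4+d=51976$.

### B.1 Low-Rank Matrices in a Kernel

In this subsection $d\ge16$, and all $k$ and $k_t$ are integers in $[0,\sqrt d/4]$. Let $\mathrm{Sym}_D$ be the space of real symmetric $D\times D$ matrices, and put

$$\mathcal Q_k=\Big\{Q=\sum_{j=1}^{4k}(-1)^jz_jz_j^T\ :\ z_j\in\mathbb R^D,\ \operatorname{tr}Q=0\Big\},\qquad\mathcal Q=\prod_{t=1}^L\mathcal Q_{k_t}.$$

In particular $\mathcal Q_0=\{0\}$.

**Lemma B.2.** *If $N<\sum_tN_{k_t}$, then every linear map $T:(\mathrm{Sym}_D)^L\to\mathbb R^N$ vanishes at some nonzero element of $\mathcal Q$.*

We use three classical facts.

- **(F1) Integrality** [10, 16]. If $M$ is a compact complex manifold and $E$ is any topological complex vector bundle on $M$, then $\int_M\operatorname{ch}(E)\operatorname{Td}(M)\in\mathbb Z$.
- **(F2) Spinor bundles** [16]. Let $\nu$ be an oriented real vector bundle of rank $2s$ or $2s+1$, with rational Pontryagin class $\prod_{i=1}^s(1+\eta_i^2)$. If $c\in H^2(M;\mathbb Z)$ reduces mod 2 to the second Stiefel–Whitney class of $\nu$, then $\nu$ has a $\mathrm{spin}^c$ structure whose complex spinor bundle $S$ satisfies $\operatorname{ch}(S)=2^se^{c/2}\prod_i\cosh(\eta_i/2)$.
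- **(F3) Borel–Weil–Bott with Riemann–Roch** [17]. Let $\Gamma$ be a compact connected Lie group, and let $\Gamma_0$ be the centralizer of a torus, with root system generated by a set of simple roots. Let $\omega$ be a dominant weight of $\Gamma$ orthogonal to those roots. Then $M=\Gamma/\Gamma_0$ is a compact complex manifold with a line bundle $\mathcal L$ such that, for every integer $\lambda\ge0$, the number $\int_Me^{\lambda c_1(\mathcal L)}\operatorname{Td}(M)$ is the dimension of the irreducible representation of highest weight $\lambda\omega$.

*Proof of Lemma B.2.*

**Step 1: an obstruction to immersions.** This step is the argument of [10, 11]. Let $M$ be a compact complex manifold of complex dimension $g$, and let $\mathcal L$ be a line bundle with $h=c_1(\mathcal L)$. Define the polynomial $P(\lambda)=\int_Me^{\lambda h}\operatorname{Td}(M)$. We claim that

$$M\text{ immerses smoothly in }\mathbb R^N\quad\Longrightarrow\quad2^{\lfloor N/2\rfloor}P(1/2)\in\mathbb Z.\tag{3}$$

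Let $\gamma_1,\dots,\gamma_g$ be the Chern roots of $M$ and let $c=c_1(M)$, so that

$$\operatorname{Td}(M)=e^{c/2}\prod_j\frac{\gamma_j/2}{\sinh(\gamma_j/2)} .$$

Let $\nu$ be the normal bundle of the immersion. Since $TM\oplus\nu$ is trivial, $\nu$ is oriented and its second Stiefel–Whitney class is $c$ mod 2. For the same reason, $\prod_i\cosh(\eta_i/2)=\prod_j\cosh(\gamma_j/2)^{-1}$ in rational cohomology. By (F1) and (F2), with $s=\lfloor N/2\rfloor-g$, the number

$$\int_M\operatorname{ch}(S\otimes\mathcal L)\operatorname{Td}(M)=2^s\int_Me^{h+c}\prod_j\frac{\gamma_j}{\sinh\gamma_j}$$

is an integer. The last integrand arises from $e^{h/2}\operatorname{Td}(M)$ by doubling $h$ and every $\gamma_j$, which multiplies the top-degree part by $2^g$. The integer is therefore $2^{s+g}P(1/2)$, and (3) follows.

**Step 2: a flag manifold.** For $k\ge1$ let

$$M_k=SO(D)\big/\big(SO(2)^k\times SO(D-2k)\big).$$

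Apply (F3) with $\omega=(1,\dots,1,0,\dots,0)\in\mathbb Z^{D/2}$, which has $k$ ones. With $\rho_i=D/2-i$, Weyl's dimension formula gives the polynomial

$$P_k(\lambda)=\prod_{1\le i<j\le D/2}\frac{(\lambda\omega_i+\rho_i)^2-(\lambda\omega_j+\rho_j)^2}{\rho_i^2-\rho_j^2}.$$

A pair with $i>k$ contributes 1. A pair $i<j\le k$ contributes $(2\lambda+D-i-j)/(D-i-j)$. A pair $i\le k<j$ contributes two factors $(\lambda+a)/a$, with $a=j-i$ and $a=D-i-j$. As $j$ runs from $k+1$ to $D/2$, these values of $a$ cover the $q_k$ consecutive integers from $k+1-i$ to $D-k-1-i$. Each occurs once, except that $D/2-i$ occurs twice. Counting the repeated factor as a term $j=i$, we get

$$P_k(\lambda)=\prod_{i=1}^k\Bigg[\prod_{j=i}^k\frac{2\lambda+D-i-j}{D-i-j}\ \prod_{a=k+1-i}^{D-k-1-i}\frac{\lambda+a}{a}\Bigg].$$

At $\lambda=1/2$ the product over $j$ telescopes:

$$P_k(1/2)=\prod_{i=1}^k\Bigg[\frac{D-2i+1}{D-i-k}\ \prod_{a=k+1-i}^{D-k-1-i}\frac{2a+1}{2a}\Bigg].$$

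All numerators are odd, because $D$ is even. A product of $q_k$ consecutive integers is divisible by $q_k!$, and hence by $2^{q_k-b_k}$. So the reduced denominator of $P_k(1/2)$ is divisible by $2^{k(2q_k-b_k)}=2^{N_k/2}$.

Let $M_0$ be a point, with $P_0=1$, and let $M=\prod_tM_{k_t}$. The external tensor product of the line bundles has polynomial $\prod_tP_{k_t}$. By (3), $M$ does not immerse in $\mathbb R^N$ when $N<\sum_tN_{k_t}$.

**Step 3: tangent vectors lie in $\mathcal Q$.** Let $A_0=\operatorname{diag}(1,1,2,2,\dots,k,k,0,\dots,0)$. The map $R\mapsto RA_0R^T$ on $SO(D)$ descends to a map $M_k\to\mathrm{Sym}_D$. This map is an immersion, because the skew matrices that commute with $A_0$ form exactly the Lie algebra of $SO(2)^k\times SO(D-2k)$.

At $A=RA_0R^T$, every vector in the image of its differential has the form

$$Q=\Omega A-A\Omega=\Omega A+(\Omega A)^T,\qquad\Omega^T=-\Omega .$$

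Such a $Q$ is traceless. Since $\Omega A$ has rank at most $2k$, $Q$ is a sum of $2k$ terms of the form

$$ab^T+ba^T=\tfrac12(a+b)(a+b)^T-\tfrac12(a-b)(a-b)^T .$$

Hence $Q\in\mathcal Q_k$.

Taking products gives an immersion $\iota:M\to(\mathrm{Sym}_D)^L$ whose differential takes all its values in $\mathcal Q$. If $T$ had no nonzero zero in $\mathcal Q$, then $T\circ\iota$ would immerse $M$ in $\mathbb R^N$. This contradicts Step 2. ∎

### B.2 Proof of Proposition B.1

**Reductions.** Splitting a neuron into two copies, each with half its outer weight, preserves a regular cancellation. So we may assume $m=\sum_t(4k_t+2)$. Deleting samples also preserves a regular cancellation. By Fubini's theorem, it is therefore enough to prove the claim for any one sample size that is at least $n$.

Let $\xi$ denote the first coordinate of $x$. By Lemma A.1(a), the $L$ functions $\sigma''(t\xi)$, $t=1,\dots,L$, are linearly independent. So are the $Ld$ coordinates of the functions $\sigma'(t\xi)x$. Indeed, in a relation $\sum_t\sigma'(t\xi)u_t^Tx\equiv0$, we can apply Lemma A.1(a) to the coefficient of each coordinate other than $\xi$, and then to what remains.

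Let $H\in\mathbb R^{n\times Ld}$ have $(i,t)$ block $\sigma'(t\xi_i)x_i^T$. By Lemma A.1(b), if $n\ge Ld$, then almost every $X$ satisfies:

- **(G1)** any $L$ rows of the matrix $(\sigma''(t\xi_i))_{i,t}$ are linearly independent;
- **(G2)** any $Ld$ rows of $H$ are linearly independent.

If all $k_t=0$, take $n=Ld$ and place two neurons with outer weights $\pm1$ at each $te_1$. The output is zero and the Jacobian contains $H$, so we are done. From now on some $k_t\ge1$, so that $d\ge16$, and we take

$$n=Ld+\sum_tN_{k_t}-1\ \ge\ Ld .$$

Let $p\in\mathbb R^D$ denote the last $D$ coordinates of $x$. These do not include $\xi$. For $Q\in(\mathrm{Sym}_D)^L$ and $u\in(\mathbb R^d)^L$, put

$$\phi(x;Q,u)=\sum_{t=1}^L\Big[\tfrac12\sigma''(t\xi)\,p^TQ_tp+\sigma'(t\xi)\,u_t^Tx\Big].$$

Call $(Q,u)$ a *nontrivial zero* if $Q\in\mathcal Q\setminus\{0\}$ and $\phi(x_i;Q,u)=0$ for all $i$.

**Step 1: a nontrivial zero exists.** By (G2), the quotient $\mathbb R^n/\operatorname{range}H$ has dimension $\sum_tN_{k_t}-1$. Apply Lemma B.2 to the linear map that sends $Q$ to the class of $(\phi(x_i;Q,0))_i$. We obtain $Q\in\mathcal Q\setminus\{0\}$ and $u$ with $(\phi(x_i;Q,0))_i=-Hu$. This pair is a nontrivial zero.

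**Step 2: few samples are flat.** Call sample $i$ *flat* for $(Q,u)$ if $\nabla_p\phi(x_i;Q,u)=0$. We claim that, for almost every $X$, every nontrivial zero has at most $Ld$ flat samples.

The set of $X$ for which this fails is the projection of a countable union of compact sets, so it is measurable. By Fubini's theorem we may fix all coordinates of $X$ other than $p_1,\dots,p_n$, subject to (G1). All remaining conditions are then semialgebraic in $(Q,u,p_1,\dots,p_n)$. We use two standard facts about semialgebraic maps [18]. They do not increase dimension. If all fibers have dimension at most $a$, then the dimension of the domain exceeds that of the image by at most $a$.

The symmetric matrices of rank at most $4k$ form a set of dimension $4kD-\binom{4k}2$. Hence, for $k\ge1$,

$$\dim\mathcal Q_k-N_k\le2k(3+b_k)\le\tfrac12\sqrt d\,(3+\sqrt d)\le d-2,$$

where the last inequality uses $d\ge16$. The bound $d-2$ also holds for $k=0$. Summing over clusters gives

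$$\dim(\mathcal Q\times\mathbb R^{Ld})\le n+1+L(d-2).\tag{4}$$

Fix $(Q,u)$ with $Q\in\mathcal Q\setminus\{0\}$. As a function of $p_i$, the value $\phi(x_i;Q,u)$ is a polynomial of degree at most two with Hessian $A_i=\sum_t\sigma''(t\xi_i)Q_t$. Let $I_0=\{i:A_i=0\}$. Since $Q\neq0$, (G1) gives $|I_0|\le L-1$.

For $i\notin I_0$, the matrix $A_i$ is symmetric, traceless and nonzero, so it has rank at least 2. The condition $\phi(x_i;Q,u)=0$ therefore confines $p_i$ to a set of codimension at least 1. Flatness confines it to a set of codimension at least 2.

If at least $Ld+1$ samples are flat, then at least $Ld+1-|I_0|$ of them lie outside $I_0$. So the tuples $(p_1,\dots,p_n)$ for which $(Q,u)$ is a zero with more than $Ld$ flat samples form a set of codimension at least

$$(n-|I_0|)+(Ld+1-|I_0|)\ \ge\ n+3+L(d-2)$$

in $\mathbb R^{nD}$. By (4), the union of these sets over all $(Q,u)$ has dimension at most $nD-2$. It is therefore null, which proves the claim.

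**Step 3: the zero is regular.** Introduce free variables $z_{tj}\in\mathbb R^D$ for $1\le j\le4k_t$. Put

$$Q_t(z)=\sum_j(-1)^jz_{tj}z_{tj}^T,\qquad G(z,u,X)=\big(\phi(x_i;Q(z),u)\big)_{i=1}^n .$$

Take $X$ outside the null sets of (G1), (G2), Step 2 and Lemma A.2. Write the nontrivial zero from Step 1 as $(Q(z^*),u^*)$.

At $(z^*,u^*,X)$, varying $p_i$ changes only the $i$th entry of $G$. So the range of $DG$ contains the $i$th coordinate vector whenever sample $i$ is not flat. Moreover $D_uG=H$, and the rows of $H$ at the flat samples are independent by Step 2 and (G2). Hence $DG$ is onto. By Lemma A.2, $D_{(z,u)}G$ is onto at this point.

**Step 4: realization by a network.** Keep $X$ fixed. View $z_{tj}$ as a vector of $\mathbb R^d$ supported on the last $D$ coordinates, and let $\bar z_t=\sum_j(-1)^jz_{tj}$. For $\delta\in\mathbb R$, cluster $t$ consists of

- $4k_t$ neurons with hidden weights $te_1+\delta z_{tj}$ and outer weights $(-1)^j$;
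- two neurons with hidden weights $te_1\pm\frac12(\delta^2u_t-\delta\bar z_t)$ and outer weights $\pm1$.

Denote these weights by $w(\delta,z,u)$ and $v^0$. By Taylor expansion in $\delta$, the two groups output

$$\delta\,\sigma'(t\xi)\,\bar z_t^Tx+\tfrac{\delta^2}2\sigma''(t\xi)\,p^TQ_t(z)p+O(\delta^3)$$

and

$$\sigma'(t\xi)\,(\delta^2u_t-\delta\bar z_t)^Tx+O(\delta^3)$$

respectively. The terms of order $\delta$ cancel. So

$$\tilde G(\delta,z,u)=\delta^{-2}f\big(w(\delta,z,u);v^0\big)$$

extends analytically to $\delta=0$, with $\tilde G(0,z,u)=G(z,u,X)$.

By Step 3 and the implicit function theorem, for small $\delta\ne0$ there is $(z,u)$ near $(z^*,u^*)$ at which $\tilde G=0$ and $D_{(z,u)}\tilde G$ is onto. Put $w^0=w(\delta,z,u)$. Then $f(w^0;v^0)=0$. The chain rule gives $D_{(z,u)}\tilde G=\delta^{-2}J(w^0;v^0)\,D_{(z,u)}w$, so $J(w^0;v^0)$ has rank $n$. ∎

### B.3 Completing the Proof of Theorem 1

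**Choice of clusters.** If $5\le d<16$, take $L=\lfloor m/2\rfloor$ and all $k_t=0$. Since $d-2\sqrt d\le d/2$, we have $n\le(m-4)d/2<Ld$, and Proposition B.1 applies.

Now let $d\ge16$, $s=\sqrt d$ and $K=\lfloor s/4\rfloor$. For $0\le k\le K$ and $r=4k$, the bounds $D\ge d-2$ and $b_k\le\log_2d$ give

$$N_k+d\ \ge\ (r+1)d-r\Big(3+\frac r2+\frac{\log_2d}2\Big).\tag{5}$$

The bracket is at most $3+s\le2s$. Hence

$$N_k+d>(4k+1)(d-2s).\tag{6}$$

For $k=K$ we have $4\le r\le s<r+4$, and so $\log_2d\le2\log_2(r+4)\le r+2$. The bracket in (5) is then at most $r+4$, and

$$N_K+d-(4K+2)(d-2s)\ \ge\ 2s(r+2)-s^2-r(r+4)=(s-r)(r+4-s)\ \ge\ 0.\tag{7}$$

Write $m=L'(4K+2)+m'$ with $L'\ge0$ and $2\le m'\le4K+3$. Use $L'$ clusters with $k_t=K$ and one cluster with $k'=\lfloor(m'-2)/4\rfloor\le K$. These use at most $m$ neurons, and $4k'+1\ge m'-4$. By (6) and (7),

$$\sum_t(N_{k_t}+d)>(m-4)(d-2s)\ge n .$$

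Proposition B.1 gives a regular cancellation $(w^0,v^0)$ for almost every $X$, and hence w.p.1.

**The two conclusions.** These follow as in [1]. The map $f(\cdot\,;v^0)$ is a submersion at $w^0$, so the image of $B_\epsilon(w^0)$ contains a neighborhood of $0$. It therefore contains $y/\alpha$ for large $\alpha$, which proves conclusion 1.

For small $\epsilon$, the matrix $J(w;v^0)$ has rank $n$ throughout $B_\epsilon(w^0)$. Replacing $v^0$ by any $v$ without zero entries only rescales its columns by nonzero factors. So $J(w;v)^T(f(w;v)-y)=0$ forces $f(w;v)=y$, which proves conclusion 2. ∎

## C Proof of Theorem 2

Fix $v_j^0=2^j$, and abbreviate $f(x;w)=f(x;w,v^0)$. This function is odd in $w$.

**The network is not the zero function when $w\ne0$.** Group the nonzero $w_j$ into classes that agree up to sign, with representatives $u_a$. Then $f(x;w)=\sum_ac_a\sigma(u_a^Tx)$. Each $c_a$ is a nonempty signed sum of distinct powers of two, so it is nonzero. The claim follows from Lemma A.1(a).

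**Local equations.** Suppose $w\neq0$ and $f(x_i;w)=0$ for all $i$. The nonzero analytic function $f(\cdot\,;w)$ vanishes to finite order at each $x_i$. So there are multi-indices $\beta_1,\dots,\beta_n$ such that the functions $g_i(w,X)=\partial_x^{\beta_i}f(x_i;w)$ satisfy

$$g_i=0,\qquad\nabla_{x_i}g_i\ne0\qquad(i=1,\dots,n).\tag{8}$$

Each $g_i$ involves no input other than $x_i$. Hence the derivatives $D_Xg_1,\dots,D_Xg_n$ are linearly independent wherever (8) holds.

**Part 1.** Let $S$ be the unit sphere of a fixed $n$-dimensional subspace of $\mathbb R^{md}$. For each choice of $(\beta_i)$, the conditions (8) define a submanifold of $S\times\mathbb R^{nd}$ of dimension $(n-1)+nd-n=nd-1$. Its projection to $\mathbb R^{nd}$ is null. There are countably many choices, so for almost every $X$ the map $w\mapsto f(w;v^0)$ has no zero on $S$.

Fix such an $X$ and any $y\ne0$. Composing with the orthogonal projection onto $y^\perp$ gives a continuous odd map from $S\cong S^{n-1}$ to $\mathbb R^{n-1}$. By the Borsuk–Ulam theorem it has a zero $w$. Then $f(w;v^0)=\lambda y$ with $\lambda\neq0$, so $f(w;v^0/\lambda)=y$. For $y=0$, take $v=0$.

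**Part 2.** Fix an $(n+1)$-dimensional subspace of $\mathbb R^{md}$ that contains the coordinate direction of $w_{1,1}$. Let $S_r$ be its sphere of rational radius $r>0$. Call $(w,X)\in S_r\times\mathbb R^{nd}$ *bad* if $f(w;v^0)=0$ and, for some $i$,

$$\nabla_xf(x_i;w)=0\qquad\text{and}\qquad\partial f(x_i;w)/\partial w_{1,1}\ne0 .$$

At a bad point, the function $g_0(w,X)=f(x_i;w)$ vanishes and has $D_Xg_0=0$. Its radial derivative in $w$ is

$$\langle w,\nabla_wf(x_i;w)\rangle=\langle x_i,\nabla_xf(x_i;w)\rangle=0 .$$

Its derivative along $S_r$ is therefore nonzero. So $g_0$ and the functions $g_1,\dots,g_n$ from (8) have independent differentials on $S_r\times\mathbb R^{nd}$. It follows that the bad points lie in countably many manifolds of dimension $n+nd-(n+1)=nd-1$. Thus almost every $X$ belongs to no bad point, for any rational $r$.

Take such an $X$ that also has all $x_{i,1}\neq0$ and satisfies the conclusion of Lemma A.2 for $G(w,X)=f(w;v^0)$. Since $\sigma'(0)\ne0$, we can choose $r$ so small that

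$$\partial f(x_i;w)/\partial w_{1,1}=v_1^0\,\sigma'(w_1^Tx_i)\,x_{i,1}\ne0\qquad\text{for all }i\text{ and all }w\in S_r .$$

The Borsuk–Ulam theorem gives $w^0\in S_r\cong S^n$ with $f(w^0;v^0)=0$. This point is not bad, so $\nabla_xf(x_i;w^0)\ne0$ for every $i$. Hence $D_XG$ is onto, and Lemma A.2 shows that $J(w^0;v^0)$ has rank $n$. The two conclusions of Theorem 1 follow as in Appendix B.3.

**Shifted activations.** Suppose that $\tilde\sigma=\sigma-\sigma(0)$ is odd. Then

$$\sum_jv_j\tilde\sigma(w_j^Tx)=\sum_jv_j\sigma(w_j^Tx)-\Big(\sum_jv_j\Big)\sigma(0^Tx).$$

So a $\tilde\sigma$-network is a $\sigma$-network with one more neuron. For $v=v^0$ the new outer weight is nonzero, and the new Jacobian contains the old one. ∎

## D Proof of Theorem 3

Write $F(w)=f(w;v^0)$ and $J(w)=J(w;v^0)$. By (1), the $n$ singular values of $J(w)$ lie in $[3\mu/4,\,5\Lambda/4]$ for all $w\in B_\epsilon(w^0)$.

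**Part 1.** Let $(w,\alpha)$ be a KKT point. Put $J=J(w)$, $\Delta=w-w^0$ and $e=\alpha F(w)-y$. Then $\alpha J^Te+\lambda\Delta=0$ for some $\lambda\ge0$, and $\lambda=0$ unless $\|\Delta\|=\epsilon$.

Suppose $\lambda>0$. Then $\Delta$ lies in the range of $J^T$, so $\|J\Delta\|\ge3\mu\epsilon/4$. Since $F(w^0)=0$, (1) gives $\|F(w)-J\Delta\|\le\mu\epsilon/4$. Therefore

$$\langle J\Delta,e\rangle\ \ge\ \|J\Delta\|\Big(\alpha\|J\Delta\|-\frac{\alpha\mu\epsilon}4-\|y\|\Big)\ \ge\ \|J\Delta\|\Big(\frac{\alpha\mu\epsilon}2-\|y\|\Big)>0 .$$

But the KKT equation gives $\langle J\Delta,e\rangle=-\lambda\epsilon^2/\alpha<0$. Hence $\lambda=0$, so $J^Te=0$ and $e=0$.

**Part 2.** Let $\tau=1/(5\Lambda^2)$, $e_t=\alpha F(w^t)-y$ and $g_t=J(w^t)^Te_t$. The iteration is $w^{t+1}=w^t-\tau g_t/\alpha$, and $\|e_0\|=\|y\|$. If some $e_t=0$, the iteration stops moving, so we may assume $e_t\ne0$.

Suppose that $w^t$ and $w^{t+1}$ lie in the ball. Then $e_{t+1}=e_t-\tau\bar Jg_t$, where $\bar J$ is the average of $J$ over the segment between them. From (1) and $\|g_t\|\ge\frac{3\mu}4\|e_t\|$ we get

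$$\langle e_t,\bar Jg_t\rangle\ge\|g_t\|^2-\tfrac\mu4\|e_t\|\,\|g_t\|\ge\tfrac23\|g_t\|^2 .$$

Also $\tau\|\bar J\|^2\le5/16<1/3$. Hence

$$\|e_{t+1}\|^2\le\|e_t\|^2-\tau\|g_t\|^2\le\Big(1-\frac{\mu^2}{9\Lambda^2}\Big)\|e_t\|^2.\tag{9}$$

The first inequality in (9) also gives

$$\|e_t\|-\|e_{t+1}\|\ \ge\ \frac{\tau\|g_t\|^2}{2\|e_t\|}\ \ge\ \frac{3\mu\alpha}8\,\|w^{t+1}-w^t\|.\tag{10}$$

We now show by induction that the iterates stay in the ball. Suppose $w^0,\dots,w^t$ do. Summing (10) over the earlier steps gives $\|w^t-w^0\|\le8\|y\|/(3\mu\alpha)$, and (9) gives $\|e_t\|\le\|y\|$. The next step has length

$$\frac{\tau\|g_t\|}{\alpha}\le\frac{\|y\|}{4\Lambda\alpha}\le\frac{\|y\|}{4\mu\alpha}.$$

So $\|w^{t+1}-w^0\|\le3\|y\|/(\mu\alpha)<\epsilon$. Thus (9) holds for every $t$, which is the stated rate. ∎
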